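\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{The Curvature Cost of Langevin Sampling:\\ When Geodesics Miss Log-Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Geodesic Langevin Algorithm (GLA) of Wang, Lei and Panageas samples from $e^{-f}$ on a closed manifold. Its guarantee under a log-Sobolev inequality contains undetermined constants, and we ask how good such a guarantee can be. Let $n\ge3$ be the dimension, $\kappa$ a bound on sectional curvature, $L$ a bound on the Hessian of $f$ and $\alpha$ the log-Sobolev constant. We show that reaching KL divergence $\delta$ from the uniform distribution takes $\Theta(\frac{n\kappa}{\alpha}\log\frac1\delta)$ iterations in the worst case. One manifold is hard for all stepsizes, and on it momentum methods also need $\Omega(n\kappa/\alpha)$ steps. For general $f$ we prove a lower bound on the bias at every stepsize, which forces $\Omega(nL\sqrt{\kappa/(\alpha^3\delta)}\log\frac1\delta)$ iterations. Finally, we give examples with $\kappa,L,\alpha$ of order one on which GLA with stepsize of order $1/n$ samples from $e^{-\beta f}$, where $\beta$ can be any real number.
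\end{abstract}

\section{Introduction}
We study the cost of sampling from $\nu\propto e^{-f}$ on a closed $n$-dimensional Riemannian manifold $M$ when every move follows a geodesic. If $\nu$ has log-Sobolev constant $\alpha$, the Langevin diffusion converges in KL divergence at rate $2\alpha$, whatever the curvature of $M$. Curvature does appear in the guarantees for geodesic discretizations, because their proofs need steps that are short compared with the curvature scale. This leaves open whether the algorithms themselves are slowed down. For constant $f$, for instance, geodesic steps of any length are unbiased, so one might hope to mix quickly by taking long ones.

\paragraph{Geodesic Langevin Algorithm (GLA).}
Written in normal coordinates, which is the form they analyze, the algorithm of Wang, Lei and Panageas \cite{WLP} is
\begin{equation}\label{GLA}
x_{k+1}=\Exp_{x_k}\big(-\epsilon\grad f(x_k)+\sqrt{2\epsilon}\,\xi_k\big),
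\end{equation}
with $\xi_k$ a standard Gaussian vector in $T_{x_k}M$. For $L$-Lipschitz $\grad f$ and small $\epsilon$, their main theorem bounds the KL divergence of the law $\rho_k$ of $x_k$ by
\begin{equation}\label{WLPbound}
H(\rho_k|\nu)\le e^{-\alpha k\epsilon}H(\rho_0|\nu)+\frac{16\epsilon}{3\alpha}\big(2nL^2+2n^3K_2C+nK_3K_4\big).
\end{equation}
The term $nL^2\epsilon/\alpha$ comes from the Euclidean analysis of Vempala and Wibisono \cite{VW}. The constants $K_2,K_3$ come from an assumption on the joint densities of the iterates, and $K_2$ also limits the stepsize. Improving on this is left as a problem in \cite{WLP}. Our results say what any improvement must still pay.

\begin{theorem}[Informal]
Let $n\ge 3$, and consider closed manifolds with sectional curvatures in $[-\kappa,\kappa]$.
\begin{enumerate}
\item For constant $f$, the worst-case number of GLA iterations needed to reach KL divergence $\delta$ is of order $\frac{n\kappa}{\alpha}\log\frac1\delta$. No schedule of step lengths and turning angles reaches constant accuracy in $o(n\kappa/\alpha)$ steps.
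\item For every $\epsilon$, the worst-case KL bias of GLA is at least of order
\[
\min\Big\{1,\ \frac{nL^2\epsilon}{\alpha},\ \frac{n^2\kappa L^2\epsilon^2}{\alpha}\Big\}.
\]
\item There are examples with $\kappa,L,\alpha$ independent of $n$ and least Ricci curvature $-K\asymp-n$ on which, as $n\to\infty$, GLA samples from $e^{-\beta f}$ with
\[
\beta=\sqrt{K\epsilon}\,\cot\sqrt{K\epsilon}.
\]
\end{enumerate}
\end{theorem}

So curvature cannot be removed from \eqref{WLPbound} and its stepsize condition, even when $f=0$. The term $nL^2\epsilon/\alpha$ is really incurred once $n\kappa\epsilon\gtrsim1$, and at such stepsizes GLA can concentrate near the \emph{maxima} of $f$. With $\kappa,L,\alpha$ of order one, GLA needs $\Omega(n/\sqrt\delta)$ iterations. In $\R^n$, by comparison, the unadjusted Langevin algorithm (ULA) reaches squared Wasserstein error $\delta$ on well-conditioned strongly log-concave targets in $\tilde O(\sqrt{n/\delta})$ iterations \cite{PW}.

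The proofs rest on two new ingredients:
\begin{itemize}
\item closed manifolds with a circular coordinate of length about $1/\sqrt\alpha$, along which a random geodesic of \emph{any} length advances only about $1/\sqrt{n\kappa}$;
\item a computation of the bias of GLA on these manifolds and their warped versions, uniform in the dimension and the curvature.
\end{itemize}

\textbf{Comparison to literature.}
The closest result we know is Jiang's recent upper bound for the geodesic walk with a Metropolis filter \cite{Jiang}. It is $\tilde O(1+n\psi_{\rm Ch}^{-2}\max\{\|R\|,\|\nabla R\|^{2/3},L\})$ steps from a warm start, where $R$ is the curvature tensor and $\psi_{\rm Ch}$ the Cheeger constant. The term with $L$ is known to be tight from the Euclidean case. Our example shows that the term with $\|R\|$ is tight too, for every choice of stepsize. For GLA, the results of \cite{WLP,CZS,BLST,ZS} are upper bounds on the error. We know of no earlier lower bound for these samplers that grows with the curvature at a fixed log-Sobolev constant.

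\section{Related Works}
Cheng, Zhang and Sra \cite{CZS} prove Wasserstein guarantees for \eqref{GLA} with discretization error polynomial in dimension and curvature. Bharath, Lewis, Sharma and Tretyakov \cite{BLST} prove weak order one, and Zhan and Sugiyama \cite{ZS} study strong convergence. Li and Erdogdu \cite{LE} and Gatmiry and Vempala \cite{GV} obtain KL bounds for a different algorithm, which uses exact Brownian increments. Mangoubi and Smith \cite{MS} show that geodesic walks mix in dimension-free time under pinched positive curvature. Eberle and L\"orler \cite{EL} bound the relaxation time of continuous-time kinetic processes under a lower curvature bound.

Lower bounds for particular Euclidean samplers appear in \cite{LST,CCLZ}. In geodesically convex optimization, negative curvature is known to increase oracle complexity \cite{HM,CB}. Those arguments hide a minimizer in a large hyperbolic ball. In our examples nothing is hidden, and the obstruction comes from a first integral of the geodesic flow.

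Several of our tools are borrowed. The manifolds are higher-dimensional versions of the Sol manifolds, whose geodesic flow is integrable \cite{BT}. That a generic geodesic of Sol oscillates in height is classical; see \cite{Tro}. We treat momentum with the forward--backward martingale decomposition of \cite{LZ,NPSS}. We view \eqref{GLA} as one step of the geodesic leapfrog integrator of \cite{BG}, and use the symmetry behind Barker's acceptance rule \cite{Bar}. Our two upper bounds adapt Monmarch\'e's modified entropy method \cite{Mon} and the expansion of Talay and Tubaro \cite{TT}. The poles of $\beta$ are analogous to the resonances of the impulse method for oscillatory equations \cite{GSS}.

\section{Preliminaries}
The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Riemannian geometry}
All manifolds are smooth, closed and connected, and $f$ is smooth. We write $\sec$ for sectional curvature and $\Delta_M$ for the Laplace--Beltrami operator. Our first lower bound covers the following class of samplers.

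\begin{definition}[Isotropic geodesic walk]\label{walk}
Draw lengths $\ell_1,\dots,\ell_k\ge0$ and angles $\vartheta_1,\dots,\vartheta_{k-1}\in[0,\pi]$ from any joint law, which may depend on $M$ and on the starting point $x_0$. Then, using fresh randomness, choose a uniform unit vector $u_1$ at $x_0$. In step $j$, follow the geodesic with initial velocity $u_j$ for length $\ell_j$, arriving at $x_j$ with velocity $u_j'$. If $j<k$, choose $u_{j+1}$ uniformly among the unit vectors at angle $\vartheta_j$ from $u_j'$.
\end{definition}

When $f$ is constant, this class contains GLA with any sequence of stepsizes, lazy and Metropolized geodesic walks, and geodesic Hamiltonian Monte Carlo. It also contains the schemes for kinetic Langevin dynamics that alternate geodesic flow with partial Gaussian refreshment of the velocity. Indeed, by rotation invariance, their speeds and turning angles can be generated in advance.

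\subsection{Distributions on manifold}
Let $\nu$ be the probability measure proportional to $e^{-f}\vol$. The KL divergence and the relative Fisher information are
\[
H(\rho|\nu)=\int\log\frac{d\rho}{d\nu}\,d\rho,\qquad I(\rho|\nu)=\int\Big|\grad\log\frac{d\rho}{d\nu}\Big|^2d\rho .
\]
We write $\TV(\rho,\nu)=\sup_A|\rho(A)-\nu(A)|$, so that Pinsker's inequality reads $H\ge2\TV^2$. We write $W_1$ for the $1$-Wasserstein distance and $\nu(\phi)$ for $\int\phi\,d\nu$.

\begin{definition}[Log-Sobolev inequality]
We say that $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if $H(\rho|\nu)\le I(\rho|\nu)/(2\alpha)$ for all $\rho$.
\end{definition}

\begin{definition}[Problem class]
$\cC(n,\kappa,L,\alpha)$ is the set of pairs $(M,f)$ such that $\dim M=n$, $|\sec|\le\kappa$, $\|\Hess f\|_{\rm op}\le L$, and $\nu$ satisfies $\mathrm{LSI}(\alpha)$.
\end{definition}

The case $L=0$ is uniform sampling. For each $\epsilon>0$, GLA has a unique invariant law $\nu_\epsilon$, and $\rho_k\to\nu_\epsilon$ in total variation (Appendix \ref{app:back}). Its transition operator is denoted by $P$.

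\section{Main Results}\label{main}
\subsection{Technical Overview}
\paragraph{Trapped geodesics.}
Consider the metric $dz^2+e^{2sz}|dX|^2+e^{-2sz}|dY|^2$, with $X,Y\in\R^d$ and $2d\approx n$. It has $|\sec|\le s^2$, and its Ricci curvature in the $z$ direction is $-K$, where $K=2ds^2$. We pass to a closed quotient on which the height $z$ lives on a circle. Under Brownian motion, the height is a one-dimensional Brownian motion. Along a geodesic, however, the horizontal momenta are conserved, so the height moves in a potential well $Ae^{-2sz}+Be^{2sz}$. For a random initial direction, the two terms are equal up to a factor $1+O(d^{-1/2})$ and dominate the vertical kinetic energy. The geodesic therefore starts near the bottom of its well and oscillates with amplitude about $K^{-1/2}$. The height can spread only by a random walk with steps of this size.

\paragraph{A harmonic oscillator inside each step.}
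A GLA step follows a geodesic for time $h=\sqrt{2\epsilon}$ with initial velocity $\xi-\frac h2\grad f$. For large $d$ the well is nearly quadratic, with frequency $\omega=\sqrt{2K}$. If $f$ depends only on the height, then the height increment is approximately
\[
\frac{\sin\omega h}{\omega}\Big(\zeta-\frac h2f'\Big)+\frac{1-\cos\omega h}{\omega}\,\zeta',
\]
with $\zeta,\zeta'$ independent standard Gaussians. The ratio of drift to variance is thus off by the factor $\frac{\omega h}2\cot\frac{\omega h}{2}=1-K\epsilon/3+\cdots$. To allow large $L$ without losing the log-Sobolev constant, we warp the metric so that its volume density cancels $e^{-f}$.

\subsection{Convergence Analysis}
The first assumption excludes surfaces and the range in which the bound $n\kappa/\alpha$ says nothing.
\begin{assumption}\label{A1}
$n\ge3$ and $n\kappa\ge C_0\alpha$, where $C_0$ is a large absolute constant.
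\end{assumption}

\begin{theorem}\label{thm:slow}
Under Assumption \ref{A1}, there are a locally homogeneous $M$ with $(M,0)\in\cC(n,\kappa,0,\alpha)$ and a smooth law $\rho_0$ with $\frac12\nu\le\rho_0\le\frac32\nu$ and $I(\rho_0|\nu)\le\alpha$, such that the following hold.
\begin{enumerate}
\item[(i)] Every isotropic geodesic walk with $k\le c\,n\kappa/\alpha$ steps, started from $\rho_0$ or from any point, has $\TV(\mathrm{law}(x_k),\nu)\ge1/16$.
\item[(ii)] For all $\epsilon>0$ and $k\ge0$, GLA started from $\rho_0$ satisfies
\[
H(\rho_k|\nu)\ge\frac1{32}\exp\Big(-C\alpha k\min\Big\{\epsilon,\frac1{n\kappa}\Big\}\Big).
\]
\end{enumerate}
Moreover, $M$ has $\|R\|_{\rm op}\le C\kappa$, $\|\nabla R\|_{\rm op}\le C\kappa^{3/2}$ and Cheeger constant at least $c\sqrt\alpha$.
\end{theorem}

Suppose that a bound $H(\rho_k|\nu)\le e^{-\alpha k\epsilon}H(\rho_0|\nu)+B\epsilon/\alpha$, as in \eqref{WLPbound}, holds on this manifold for all $\epsilon\le\epsilon_0$. Take $\epsilon=\min\{\epsilon_0,c\alpha/B\}$ and $k=\lceil C/(\alpha\epsilon)\rceil$, and compare with (i). It follows that either $\epsilon_0\le C/(n\kappa)$ or $B\ge c\,n\kappa\alpha$, although $L=0$. The next theorem shows that the rate in (ii) is the right one.

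\begin{theorem}\label{thm:upper}
Let $n\ge2$, $(M,0)\in\cC(n,\kappa,0,\alpha)$ and $\epsilon\le\min\{\frac1{10n\kappa},\frac1\alpha\}$. If $\rho_0$ has a positive $C^1$ density, then
\[
H(\rho_k|\nu)\le e^{-\alpha k\epsilon/4}\Big(H(\rho_0|\nu)+\frac\epsilon2I(\rho_0|\nu)\Big).
\]
\end{theorem}

We turn to the bias, in the following range of parameters.
\begin{assumption}\label{A2}
$\alpha\le\kappa$ and $\alpha\le L\le n\kappa$.
\end{assumption}

\begin{theorem}\label{thm:bias}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $(M,f)\in\cC(n,\kappa,L,\alpha)$ with
\[
H(\nu_\epsilon|\nu)\ge2\TV(\nu_\epsilon,\nu)^2\ge c\min\Big\{1,\ \frac{nL^2\epsilon}{\alpha},\ \frac{n^2\kappa L^2\epsilon^2}{\alpha}\Big\}.
\]
\item[(ii)] The last coefficient is optimal for smooth observables. Taking the supremum over $(M,f)\in\cC(n,\kappa,L,\alpha)$ and smooth $\chi$ with $\Var_\nu(\chi)\le1$,
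\[
c\,nL\sqrt{\kappa/\alpha}\ \le\ \sup\ \lim_{\epsilon\to0}\frac{|\nu_\epsilon(\chi)-\nu(\chi)|}{\epsilon}\ \le\ nL\sqrt{\kappa/\alpha}.
\]
\end{enumerate}
\end{theorem}

In high dimension we can identify the law that GLA actually produces.

\begin{theorem}\label{thm:temp}
For $n\ge3$ there are $n$-manifolds $M_n$ with $|\sec|\le1$, least Ricci curvature $-K_n$ with $K_n\asymp n$, and submersions $z:M_n\to\R/2\pi\mathbb Z$ that are uniformly distributed under the volume, with the following property. Let $F$ be a smooth function on the circle and $f=F(z)$. Then $(M_n,f)\in\cC(n,1,L,\alpha)$ with $L,\alpha$ depending only on $F$. For fixed $\theta>0$ with $\sin\theta\ne0$, GLA with stepsize $\epsilon=\theta^2/K_n$ satisfies
\[
W_1\big(\nu_\epsilon,\nu^{(\beta)}\big)\le\frac{C(F,\theta)}{\sqrt n},\qquad\text{where}\quad\nu^{(\beta)}\propto e^{-\beta f}\vol,\quad\beta=\theta\cot\theta .
\]
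\end{theorem}

At $\theta=\pi/2$ the algorithm ignores $f$, and for $\theta$ slightly below $\pi$ it concentrates near the maxima of $f$. Every real $\beta$ occurs. On the same examples, the algorithm of \cite{LE,GV} moves the height exactly as one-dimensional ULA does, because $z$ is locally harmonic with unit gradient. The effect is therefore caused by replacing Brownian increments with geodesic ones.

Finally we combine the bounds. Let $N(\delta)$ be the least $N$ for which some stepsize guarantees $H(\rho_k|\nu)\le\delta$ for all $k\ge N$, all $(M,f)\in\cC(n,\kappa,L,\alpha)$, and all smooth positive $\rho_0$ with $I(\rho_0|\nu)\le\alpha$.

\begin{proposition}\label{prop:N}
Suppose that Assumption \ref{A1} holds and $0<\delta\le c$. If $L=0$, then $N(\delta)\asymp\frac{n\kappa}\alpha\log\frac1\delta$. If instead Assumption \ref{A2} holds, then
\[
N(\delta)\ge c\Big(\frac{n\kappa}{\alpha}+\frac{nL\sqrt\kappa}{\alpha^{3/2}\sqrt\delta}\Big)\log\frac1\delta .
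\]
\end{proposition}

\begin{proof}
Suppose $\epsilon$ gives the guarantee, and put $\bar\epsilon=\min\{\epsilon,1/(n\kappa)\}$. Theorem \ref{thm:slow}(ii) gives $N(\delta)\ge c\log(1/\delta)/(\alpha\bar\epsilon)$. For $L=0$, Theorem \ref{thm:upper} with $\epsilon=1/(10n\kappa)$ gives the matching upper bound, since $H(\rho_0|\nu)+\frac\epsilon2I(\rho_0|\nu)\le1$.

Under Assumption \ref{A2}, let $k\to\infty$ to get $2\TV(\nu_\epsilon,\nu)^2\le\delta$ on the whole class. The last two terms of the minimum in Theorem \ref{thm:bias}(i) are both at least $n^2\kappa L^2\bar\epsilon^2/\alpha$. Hence $\bar\epsilon\le C\sqrt{\alpha\delta}/(nL\sqrt\kappa)$.
\end{proof}

\section{Conclusion}
A log-Sobolev inequality controls the Langevin diffusion, but it controls geodesic samplers only up to stepsizes of order $1/(n\kappa)$. For uniform targets this determines the worst-case complexity of GLA up to an absolute constant. For general targets our lower bound on the bias is non-asymptotic, but we match it only to first order in $\epsilon$ and for smooth observables. We do not prove a matching upper bound for the second term in Proposition \ref{prop:N}. Our lower bounds do not apply to algorithms that choose their directions by inspecting the metric. We also leave open whether Theorem \ref{thm:slow} holds for surfaces.

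\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Bar} A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Aust. J. Phys.} 18, 1965.
\bibitem{BLST} K. Bharath, A. Lewis, A. Sharma and M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.
\bibitem{BT} A. V. Bolsinov and I. A. Taimanov. Integrable geodesic flows with positive topological entropy. \emph{Invent. Math.} 140, 2000.
\bibitem{BG} S. Byrne and M. Girolami. Geodesic Monte Carlo on embedded manifolds. \emph{Scand. J. Stat.} 40, 2013.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
\bibitem{CZS} X. Cheng, J. Zhang and S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. arXiv:2402.10357.
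\bibitem{CB} C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959.
\bibitem{EL} A. Eberle and F. L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
\bibitem{GSS} B. Garc\'ia-Archilla, J. M. Sanz-Serna and R. D. Skeel. Long-time-step methods for oscillatory differential equations. \emph{SIAM J. Sci. Comput.} 20, 1998.
\bibitem{GV} K. Gatmiry and S. S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.
\bibitem{HM} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{NeurIPS}, 2021.
\bibitem{Jiang} M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.
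\bibitem{LE} M. B. Li and M. A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176.
\bibitem{LZ} T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem{MS} O. Mangoubi and A. Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{Mon} P. Monmarch\'e. An entropic approach for Hamiltonian Monte Carlo: the idealized case. arXiv:2209.13405.
\bibitem{NPSS} A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.} 134, 2006.
\bibitem{PW} F. Pedrotti and P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stoch. Anal. Appl.} 8, 1990.
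\bibitem{Tro} M. Troyanov. The choreography of geodesics in SOL. arXiv:2601.03726.
\bibitem{VW} S. S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{WLP} X. Wang, Q. Lei and I. Panageas. Fast convergence of Langevin dynamics on manifold: geodesics meet log-Sobolev. arXiv:2010.05263.
\bibitem{ZS} Z. Zhan and M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler--Maruyama scheme. arXiv:2603.03626.
\end{thebibliography}

\appendix
\section{More background}\label{app:back}
\subsection{Scaling, ergodicity and functional inequalities}
Multiplying the metric by $t>0$ and replacing $\epsilon$ by $t\epsilon$ leaves the chain \eqref{GLA} unchanged. It divides $\kappa,L,\alpha$ and $I$ by $t$. In proving lower bounds we may therefore take $\alpha=1/4$.

The map $\Exp_x$ sends the ball of radius $\mathrm{diam}(M)$ onto $M$, with Jacobian bounded uniformly in $x$. On this ball, the density of the Gaussian vector in \eqref{GLA} is bounded below. So $P(x,\cdot)$ dominates a fixed positive multiple of $\vol$, and Doeblin's theorem gives the unique limit $\nu_\epsilon$.

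We use the following standard facts \cite{BGL}.
\begin{itemize}
\item The uniform law on a circle of length $\ell$ satisfies $\mathrm{LSI}(4\pi^2/\ell^2)$. On an interval of length $\ell$ it satisfies $\mathrm{LSI}(\pi^2/\ell^2)$.
\item The entropy of a function under a product measure is at most the sum of its expected entropies in each factor. In particular, $\mathrm{LSI}(\alpha)$ passes to products.
\item Reweighting a measure by $e^{-F}$ turns $\mathrm{LSI}(\alpha)$ into $\mathrm{LSI}(\alpha e^{\min F-\max F})$.
\item Let $\cL=\Delta_M-\langle\grad f,\grad\cdot\rangle$. Then $\mathrm{LSI}(\alpha)$ implies $\alpha\,\nu(|\grad\phi|^2)\le\nu((\cL\phi)^2)$. The integrated Bochner formula is
\begin{equation}\label{bochner}
\nu\big(\|\Hess\phi\|_{\rm HS}^2\big)=\nu\big((\cL\phi)^2\big)-\nu\big((\mathrm{Ric}+\Hess f)(\grad\phi,\grad\phi)\big).
\end{equation}
\end{itemize}

\subsection{GLA as a leapfrog step}
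From now on $h=\sqrt{2\epsilon}$. Given $(x,\xi)\in TM$, let $\gamma$ be the geodesic from $x$ with initial velocity $\xi-\frac h2\grad f(x)$. Then $y=\gamma(h)$ is the GLA update. Define
\[
\iota(x,\xi)=\big(y,\,-\dot\gamma(h)+\tfrac h2\grad f(y)\big).
\]
This map is an involution. It preserves the Liouville measure, since it is composed of fibre translations, the geodesic flow and a velocity flip. Let $\mathcal H(x,\xi)=f(x)+|\xi|^2/2$, and let $W=\mathcal H\circ\iota-\mathcal H$ be the energy error.

\begin{lemma}\label{lem:leap}
We have
\begin{equation}\label{energy}
W=-\frac12\int_0^ht(h-t)\frac{d^3}{dt^3}f(\gamma(t))\,dt+\frac{h^2}8\big(|\grad f(y)|^2-|\grad f(x)|^2\big).
\end{equation}
If $x\sim\nu$, $\xi$ is standard Gaussian and $\phi$ is bounded, then
\begin{equation}\label{barker}
\nu(P\phi-\phi)=\E\big[(\phi(y)-\phi(x))\tanh(W/2)\big].
\end{equation}
\end{lemma}

\begin{proof}
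Put $\varphi=f\circ\gamma$. Since $|\dot\gamma|$ is constant, $W$ equals $\varphi(h)-\varphi(0)-\frac h2(\varphi'(0)+\varphi'(h))$ plus the last term of \eqref{energy}. Two integrations by parts give \eqref{energy}.

The function $e^{-\mathcal H}(1-\tanh(W/2))=2/(e^{\mathcal H}+e^{\mathcal H\circ\iota})$ is invariant under $\iota$, while $\phi(y)-\phi(x)$ changes sign. Their product has Liouville integral zero, which is \eqref{barker}.
\end{proof}

\section{Construction of the examples}\label{app:con}
Let $d=\lfloor(n-1)/2\rfloor$, so that $n/4\le d\le n/2$. Let $\tau=\log\frac{3+\sqrt5}2<1$ and $A_t=\mathrm{diag}(e^{-t},e^t)$. The matrix $A_\tau$ is conjugate to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, so it preserves a lattice $\Lambda\subset\R^2$.

Call $s>0$ \emph{admissible} if $2\pi sd$ is an integer multiple of $\tau$, and put
\[
K=2ds^2 .
\]
The admissible values of $\sqrt K$ are the positive multiples of $\tau/(\pi\sqrt{2d})<1/4$. Hence for every $K_*\ge1$, some admissible $s$ has $K\in[K_*/2,K_*]$.

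Fix an admissible $s$ and a small $r>0$. The lattices $\Lambda_i=rA_{2\pi si}\Lambda$ depend only on $i$ modulo $d$. Let $T=\prod_{i=1}^d\R^2/\Lambda_i$, with coordinates $(X_i,Y_i)$. Let $A:T\to T$ apply $A_{2\pi s}$ to the $i$th pair and move it to position $i+1$ modulo $d$. For $a\ge0$, put $F_a(z)=-a\cos z$ and give $T\times\R$ the metric
\[
dz^2+e^{F_a(z)/d}\big(e^{2sz}|dX|^2+e^{-2sz}|dY|^2\big).
\]
The map $(\cdot,z)\mapsto(A\,\cdot,z+2\pi)$ is an isometry, and the quotient is a closed manifold of dimension $2d+1$. If $n$ is even, we multiply it by a circle of length $r$, which we count as part of the fibre. The result is called $M_{s,a}$. Throughout,
\[
b(z)=\frac{F_a'(z)}{2d}=\frac{a\sin z}{2d}.
\]

\begin{lemma}\label{lem:geo}
Suppose that $a\max\{1,s\}\le K/4$ and that $r$ is small enough.
\begin{enumerate}
\item[(i)] $M_{s,a}$ has $|\sec|\le2s^2$, and $\|\Hess F(z)\|_{\rm op}\le\max\{|F''|,2s|F'|\}$ for smooth periodic $F$.
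\item[(ii)] The law proportional to $e^{-F_a}\vol$ satisfies $\mathrm{LSI}(1/4)$, and under it $z$ is uniform.
\item[(iii)] $M_{s,0}$ is locally homogeneous, with least Ricci curvature $-K$. It has $\|R\|_{\rm op}\le Cs^2$, $\|\nabla R\|_{\rm op}\le Cs^3$ and Cheeger constant at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a metric $dz^2+\sum_ie^{2\lambda_i(z)}dt_i^2$, the curvature operator is diagonal on the coordinate planes. Its eigenvalues are $-\lambda_i'\lambda_j'$ and $-\lambda_i''-\lambda_i'^2$. The Hessian of $F(z)$ has eigenvalues $F''$ and $F'\lambda_i'$. Here $\lambda_i'\in\{b+s,b-s,0\}$, and the hypothesis gives $|b|\le s/4$ and $|b'|\le s^2/4$.

(ii) The volume density is $e^{F_a}$. So on the fundamental domain $0\le z<2\pi$, the law is the product of the uniform laws on the fibre and on the interval. The interval satisfies $\mathrm{LSI}(1/4)$. The fibres at heights $z\in[0,2\pi]$ are flat tori with uniformly comparable metrics, and their log-Sobolev constants scale as $r^{-2}$. So they all satisfy $\mathrm{LSI}(1/4)$ for small $r$. The squared gradient is the sum of its vertical and fibre parts, so subadditivity of entropy gives the claim.

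(iii) For $a=0$, horizontal translations and the maps $(X,Y,z)\mapsto(e^{-st}X,e^{st}Y,z+t)$ act transitively by isometries on the universal cover. By the formulas in (i), the Ricci curvature is $-K$ on $\partial_z$ and zero on horizontal vectors. For fields with constant coefficients in the orthonormal coordinate frame,
\[
\nabla_uv=\langle v,\partial_z\rangle\Sigma u-\langle\Sigma u,v\rangle\partial_z,
\]
where $\Sigma=\Hess z$ has constant coefficients and norm $s$. This gives the bounds on $R$ and $\nabla R$. Finally, write a function $\phi$ as $(\phi-\bar\phi)+\bar\phi$, with $\bar\phi(z)$ its mean over the fibre. The $L^1$ Poincar\'e inequalities on the small fibres and on the circle give $\|\phi-\nu(\phi)\|_{L^1(\nu)}\le C\|\grad\phi\|_{L^1(\nu)}$. This bounds the Cheeger constant.
\end{proof}

We lift all paths to the cover, so that $z$ is real-valued. Let $(p,q,w)\in\R^d\times\R^d\times\R$ be the components of the velocity along $X,Y,z$ in the orthonormal frame. The geodesic equations are
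\begin{equation}\label{ode}
\dot z=w,\qquad\dot p=-(b+s)wp,\qquad\dot q=-(b-s)wq,\qquad\dot w=(b+s)|p|^2+(b-s)|q|^2 .
\end{equation}
They do not involve $r$. The velocity along the extra circle, if there is one, is constant and plays no role.

When $a=0$, the velocity equation does not involve the position. It is divergence-free and conserves speed. So it preserves both the standard Gaussian law and the uniform law on the unit sphere. It is also symmetric under $(p,q,w)\mapsto(q,p,-w)$.

\section{Missing proofs of Section \ref{main}}
\subsection{Proof of Theorem \ref{thm:slow}}
In this subsection $a=0$. Define $\Psi(p,q,w)=\frac1{4s}\log(|p|^2/|q|^2)$. It is even in the velocity and depends only on its direction. Norms and inner products of functions are those of $L^2(S^{n-1})$ with the uniform probability measure.

\begin{lemma}\label{lem:trap}
The quantity $z+\Psi$ is constant along geodesics with $p,q\neq0$, and $\|\Psi\|^2\le3/(2K)$.
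\end{lemma}

\begin{proof}
By \eqref{ode}, $\frac d{dt}\log|p|^2=-2sw$ and $\frac d{dt}\log|q|^2=2sw$, so $\dot\Psi=-\dot z$. For a uniform direction, $|p|^2/|q|^2$ has the law of a ratio of two independent $\chi^2_d$ variables. Also
\[
\Var(\log\chi_d^2)=\sum_{j\ge0}\Big(\frac d2+j\Big)^{-2}\le\frac2d+\frac4{d^2}\le\frac6d .
\]
Thus $\|\Psi\|^2\le12/(16ds^2)=3/(2K)$.
\end{proof}

So each step moves the height by about $K^{-1/2}$ at most. The next lemma shows that no turning rule makes these moves add up coherently.

\begin{lemma}\label{lem:diff}
Every isotropic geodesic walk on $M_{s,0}$ satisfies $\E(z_k-z_0)^2\le24k/K$.
\end{lemma}

\begin{proof}
Condition on $x_0$, the lengths and the angles. In the orthonormal frame, $u_1,u_1',u_2,u_2',\dots$ is then a Markov chain on $S^{n-1}$ with uniform marginals. Let $T_j$ be the operator that averages over directions at angle $\vartheta_j$. The pair $(u_j',u_{j+1})$ is exchangeable, and $T_j$ is a self-adjoint contraction that preserves even functions.

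We claim that $T_j\ge-\frac12$ on even functions. On them, the angles $\vartheta_j$ and $\pi-\vartheta_j$ give the same operator, so we may assume $\cos\vartheta_j\ge0$. Since $n\ge3$, there are three unit vectors with all pairwise inner products equal to $\cos\vartheta_j$. Rotate them by a Haar-random orthogonal matrix to get $e_1,e_2,e_3$. Then
\[
0\le\E\big(g(e_1)+g(e_2)+g(e_3)\big)^2=3\|g\|^2+6\langle g,T_jg\rangle ,
\]
which proves the claim.

We may therefore define the even function $g_j=(1+T_j)^{-1}\Psi$. Put
\[
U_j=g_j(u_{j+1})-T_jg_j(u_j'),\qquad U_j^*=g_j(u_j')-T_jg_j(u_{j+1}).
\]
Then $U_j-U_j^*=\Psi(u_{j+1})-\Psi(u_j')$, and Lemma \ref{lem:trap} gives
\[
z_k-z_0=\sum_{j=1}^k\big(\Psi(u_j)-\Psi(u_j')\big)=\Psi(u_1)-\Psi(u_k')+\sum_{j<k}U_j-\sum_{j<k}U_j^* .
\]
The variable $U_j$ has mean zero given the chain up to $u_j'$. The variable $U_j^*$ has mean zero given the chain from $u_{j+1}$ on. So the terms within each of the last two sums are orthogonal. By the claim,
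\[
\E U_j^2=\E (U_j^*)^2=\|g_j\|^2-\|T_jg_j\|^2=\big\langle\Psi,(1-T_j)(1+T_j)^{-1}\Psi\big\rangle\le3\|\Psi\|^2 .
\]
Hence $(\E(z_k-z_0)^2)^{1/2}\le(2+2\sqrt{3(k-1)})\|\Psi\|\le4\sqrt k\,\|\Psi\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Take $\alpha=1/4$, and choose an admissible $s$ with $K\in[d\kappa/2,d\kappa]$. Then $2s^2\le\kappa$ and $K\ge n\kappa/8\ge6$. By Lemma \ref{lem:geo}, $M=M_{s,0}$ has the stated geometry. Let $\rho_0=(1+\frac12\cos z)\nu$. Then $I(\rho_0|\nu)\le\frac12\nu(\sin^2z)=\frac14$ and $\rho_0(\cos z)=\frac14$.

(i) If $k\le K/1536$, then $\E|z_k-z_0|\le\frac18$ by Lemma \ref{lem:diff}. From $\rho_0$, this gives $\E\cos z_k\ge\frac18$. Since $\nu(\cos z)=0$, the total variation distance is at least $\frac1{16}$. From a point, use $\cos(z-z_0)$ instead.

(ii) Each GLA step adds to the height an independent copy of $D=\int_0^hw_t\,dt$, where the initial velocity is standard Gaussian. The variable $D$ is symmetric. Since each $w_t$ is standard Gaussian, $\E D^2\le2\epsilon$. By Lemma \ref{lem:trap}, also $\E D^2\le4\|\Psi\|^2\le6/K$. With $m=\min\{\epsilon,3/K\}\le\frac12$, we get $\E\cos D\ge1-m\ge e^{-2m}$. Thus
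\[
\rho_k(\cos z)=\tfrac14(\E\cos D)^k\ge\tfrac14e^{-2km},
\]
and Pinsker's inequality gives $H(\rho_k|\nu)\ge\frac1{32}e^{-4km}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Here $W=0$, so $\iota$ preserves the joint law of $x\sim\nu$ and $\xi$, and $P$ is self-adjoint in $L^2(\nu)$. If $\rho_k=u\nu$, then $\rho_{k+1}=(Pu)\nu$. Write $H_k$ and $I_k$ for the KL divergence and Fisher information of $\rho_k$. Assume inductively that $u$ is positive and $C^1$.

Fix $x$ and a unit vector $e\in T_xM$. Along $t\mapsto\Exp_x(t\xi)$, let $J_1$ and $J_2$ be the Jacobi fields with initial data $(J(0),J'(0))$ equal to $(e,0)$ and $(0,e)$. They grow at most exponentially in $|\xi|$, so $Pu$ is positive and $C^1$. With $y=\Exp_x(h\xi)$, differentiation and Gaussian integration by parts give
\[
\partial_ePu(x)=\E\langle\grad u(y),J_1(h)\rangle,\qquad\E[\langle\xi,e\rangle u(y)]=\E\langle\grad u(y),J_2(h)\rangle .
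\]
In a parallel frame, $J=J_1-J_2/h$ satisfies
\[
J(t)=(1-t/h)e-\int_0^t(t-t')\mathcal R(t')J(t')\,dt',\qquad\|\mathcal R\|_{\rm op}\le\kappa|\xi|^2 .
\]
Hence $|J(t)|\le\cosh(\sqrt\kappa|\xi|t)$ on $[0,h]$, and so $|J(h)|\le m(\xi):=\cosh(\sqrt\kappa|\xi|h)-1$. It follows that
\[
|\grad Pu(x)|\le h^{-1}\big|\E[\xi u(y)]\big|+\E\big[m(\xi)|\grad u(y)|\big].
\]
The squared norm of the mean of any law on $\R^n$ is at most twice its KL divergence from the standard Gaussian. Apply this to the law of $\xi$ weighted by $u(y)/Pu(x)$, and apply Cauchy--Schwarz to the second term. We get
\[
\frac{|\grad Pu|^2}{Pu}\le\frac4{h^2}\big(P(u\log u)-Pu\log Pu\big)+2\,\E\Big[m(\xi)^2\frac{|\grad u(y)|^2}{u(y)}\Big].
\]
Integrate against $\nu$. Since $\iota$ preserves the law of $(x,\xi)$ and the norm $|\xi|$,
\[
\frac\epsilon2I_{k+1}\le H_k-H_{k+1}+\epsilon\,\E[m^2]\,I_k .
\]
Now $(\cosh t-1)^2\le e^{t^2}-1$, so
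\[
\E m^2\le(1-4\kappa\epsilon)^{-n/2}-1\le(1-2n\kappa\epsilon)^{-1}-1\le\tfrac14 .
\]
Thus $\Phi_k=H_k+\frac\epsilon2I_k$ satisfies $\Phi_{k+1}\le\Phi_k-\frac\epsilon4I_k$. The log-Sobolev inequality and $\epsilon\le1/\alpha$ give $\Phi_k\le I_k/\alpha$. Therefore $\Phi_{k+1}\le(1-\alpha\epsilon/4)\Phi_k$. \qed

\subsection{Proof of Theorem \ref{thm:bias}}
\begin{lemma}\label{lem:key}
There is an absolute constant $\eta\in(0,\frac12]$ with the following property. Suppose that $a>0$ and
\begin{equation}\label{hyp}
K\ge\eta^{-2},\qquad Kh^2\le\eta^2,\qquad a\max\{1,s\}\le\eta^2K,\qquad aKh^2\le1 .
\end{equation}
For GLA on $M_{s,a}$ with $f=F_a(z)$, the function $G=P(\cos z)-\cos z$ satisfies
\[
\nu(G)\le-\frac{aKh^4}{30}\qquad\text{and}\qquad\|G\|_\infty\le Ch^2 .
\]
Consequently $\TV(\nu_\epsilon,\nu)\ge c\,aK\epsilon$.
\end{lemma}

\begin{proof}
The consequence follows from $\nu_\epsilon(G)=0$, which gives $|\nu(G)|\le2\|G\|_\infty\TV(\nu_\epsilon,\nu)$.

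In this proof, $O(m)$ denotes a random variable whose $L^j$ norm is at most $C_jm$ for every finite $j$. The constants depend only on $j$. In particular they are uniform in $\eta\le\frac12$, in the initial height $z$, and in $t\in[0,h]$. Such bounds can be multiplied, and integrated in $t$.

Put $\sigma=\sqrt K+a$. From \eqref{hyp} we get $h\le\eta^2$, $a^2h^2\le a/K\le\eta^2$ and $a/d\le2\eta^2s$. Together with $s\le\sqrt K$, these give
\begin{equation}\label{sizes}
\sigma h\le2\eta,\qquad\sigma\le2\eta K,\qquad\frac{\sigma^2}d\le3K,\qquad\frac{a\sigma}d\le\min\{3\eta^2K,\,2a\sqrt K\}.
\end{equation}

\emph{Step 1: the trajectory.}
Write $\xi=(p_0,q_0,\zeta)$, so that $w_0=\zeta-\frac h2a\sin z$. Let $S=|p|^2+|q|^2$. The quantity $V=S+w^2$ is conserved, and $V\le S_0+2\zeta^2+1$, where $S_0$ has law $\chi^2_{2d}$. Hence $V=O(d)$. Since $s^2h^2\le1/d$, also $\exp(Csh\sqrt V)=O(1)$ for any absolute $C$.

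By \eqref{ode}, $\dot w=s(|p|^2-|q|^2)+bS$, so $\dot w_0=O(\sigma)$. Differentiating once more,
\begin{equation}\label{third}
\ddot w=-\big(2(b+s)^2|p|^2+2(b-s)^2|q|^2-b'S\big)w=-2s^2Sw+Qw,
\end{equation}
where $Q=(2b^2+b')S-4b\dot w$. As $|b|\le s/4$ and $|b'|\le s^2/4$, the first form gives $|\ddot w|\le4s^2V|w|$. Therefore
\[
|w_t|\le(|w_0|+h|\dot w_0|)\cosh(2sh\sqrt V)=O(1).
\]
We then obtain, in turn,
\[
\ddot w_t=O(K),\quad\dot w_t=O(\sigma),\quad w_t=\zeta+O(\eta),\quad z_t-z=t(\zeta+O(\eta)),\quad S_t=S_0+O(\eta).
\]
Since $|b|,|b'|,|b''|\le a/d$, we have $Q=O(a+a\sigma/d)$. By \eqref{hyp} and \eqref{sizes}, this is both $O(\eta K)$ and $O(a\sqrt K)$.

\emph{Step 2: the mean of $G$.}
By \eqref{third}, $\ddot w_t=-2K\big(\frac{S_0}{2d}\zeta+O(\eta)\big)$. Hence
\[
\frac{d^3}{dt^3}F_a(z_t)=F_a'''w^3+3F_a''w\dot w+F_a'\ddot w=-2aK\Big(\frac{S_0}{2d}\zeta\sin z+O(\eta)\Big),
\]
because the first two terms are $O(a\sigma)=O(\eta aK)$. The last term of \eqref{energy} is $O(a^2h^3)=O(\eta aKh^3)$. So
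\[
W=\frac{aKh^3}6\Big(\frac{S_0}{2d}\zeta\sin z+O(\eta)\Big).
\]
Since $aKh^3\le\eta$, the same expansion holds for $2\tanh(W/2)$. Also $\cos z_h-\cos z=-h(\zeta\sin z+O(\eta))$. Under $\nu$ the height is uniform, so \eqref{barker} gives
\[
\nu(G)=-\frac{aKh^4}{12}\Big(\frac12+O(\eta)\Big).
\]
This proves the first bound once $\eta$ is small enough.

\emph{Step 3: the size of $G$.}
We have $G(z)=-\sin z\,\E(z_h-z)+O(h^2)$. As $aKh^2\le1$, it suffices to show that $\E(z_h-z)=O(aKh^4)$.

Let $\bar w,\bar S,\bar V$ be the corresponding quantities for $a=0$ and the same $\xi$. Then $\E\bar w_t=0$. The difference $e=w-\bar w$ satisfies
\[
e_0=-\frac h2a\sin z,\qquad\dot e_0=\frac{S_0}{2d}\,a\sin z,\qquad\ddot e=-2s^2(Sw-\bar S\bar w)+Qw .
\]
Since $Sw=Vw-w^3$ and $V-\bar V=e_0(w_0+\zeta)$, we have
\[
|Sw-\bar S\bar w|\le4V^*(|e_t|+|e_0|),\qquad V^*=\max\{V,\bar V\}.
\]
Gr\"onwall's inequality and $Q=O(a\sqrt K)$ now give
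\[
|e_t|\le C\Big(|e_0|+h|\dot e_0|+h\int_0^h|Qw|\Big)\exp(Csh\sqrt{V^*})=O(ah).
\]
Hence $\ddot e_t=O(aKh)+Q_tw_t$.

It remains to bound the mean of $Q_tw_t$. The variable $Q_0=O(K)$ is independent of $\zeta$, and $|\E w_0|\le ah$. So $\E[Q_0w_0]=O(aKh)$. Moreover,
\[
\dot Q=(4bb'+b'')wS-(4b^2+6b')w\dot w-4b\ddot w .
\]
Using $1\le\sigma$, $a\le\sigma$ and \eqref{sizes}, we get
\[
\frac d{dt}(Qw)=O\big(a(\sigma+\sigma^2/d+K)\big)=O(aK).
\]
Thus $\E\ddot e_t=O(aKh)$, and
\[
\E(z_h-z)=\int_0^h\E e_t\,dt=he_0+\frac{h^2}2\E\dot e_0+O(aKh^4).
\]
The first two terms on the right cancel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}(i)]
Take $\alpha=1/4$, so that $\kappa,L\ge1/4$. Take $C_0$ large enough that $d\kappa\ge2\eta^{-2}$.

Suppose first that $\epsilon\le\eta^4/4$. Then $K_*=\min\{d\kappa,\eta^2/h^2\}\ge2\eta^{-2}$. Choose an admissible $s$ with $K\in[K_*/2,K_*]$, and put
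\[
m=\max\{1,s\},\qquad a=\min\Big\{\frac L{2m},\ \frac{\eta^2K}m,\ \frac1{Kh^2}\Big\}.
\]
Then \eqref{hyp} holds, and $(M_{s,a},F_a)\in\cC(n,\kappa,L,\frac14)$ by Lemma \ref{lem:geo}. Lemma \ref{lem:key} gives
\[
\TV(\nu_\epsilon,\nu)\ge c\min\Big\{\frac{LK\epsilon}m,\ \frac{K^2\epsilon}m,\ 1\Big\}.
\]
If $K_*=d\kappa$, then $K\asymp n\kappa\ge L$ and $m\le2\sqrt\kappa$. So the right side is at least $c\min\{1,nL\sqrt\kappa\,\epsilon\}$. Otherwise $K\epsilon\asymp1$, $K/m\ge1$ and $s^2\le C/(n\epsilon)$. So the right side is at least $c\min\{1,L\sqrt{n\epsilon}\}$. In both cases the claim follows.

Now suppose that $\epsilon>\eta^4/4$. Let $\lambda^2=12\eta^{-4}$, $t=\epsilon\lambda^2\ge3$ and $a=1/(4\lambda^2)$. Take the flat torus $(\R/\frac{2\pi}\lambda\mathbb Z)^n$ with $f=-a\cos\lambda z$, where $z$ is the first coordinate. This pair belongs to the class. Stationarity gives
\[
\nu_\epsilon(\cos\lambda z)=e^{-t}\nu_\epsilon\big(\cos(\lambda z-ta\sin\lambda z)\big),
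\]
so $|\nu_\epsilon(\cos\lambda z)|\le at/(e^t-1)\le a/6$. On the other hand, integration by parts gives $\nu(\cos\lambda z)=a\,\nu(\sin^2\lambda z)\ge\frac a2e^{-2a}\ge a/3$. Hence $\TV(\nu_\epsilon,\nu)\ge a/12$, which is an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}(ii)]
Fix $(M,f)$ and $\chi$; error terms may now depend on them. Let $\phi$ be a smooth solution of $-\cL\phi=\chi-\nu(\chi)$. Taylor expansion along geodesics gives, uniformly on $M$,
\[
P\phi=\phi+\epsilon\cL\phi+\epsilon^2\phi_2+O(\epsilon^3)
\]
for a smooth function $\phi_2$. The odd powers of $h$ vanish by the symmetry of $\xi$. Integrating against $\nu_\epsilon$ gives $\nu_\epsilon(\chi)-\nu(\chi)=\epsilon\,\nu_\epsilon(\phi_2)+O(\epsilon^2)$. As $\chi$ was arbitrary, $\nu_\epsilon\to\nu$ weakly. Therefore
\[
\mathsf b(\chi):=\lim_{\epsilon\to0}\frac{\nu_\epsilon(\chi)-\nu(\chi)}\epsilon=\nu(\phi_2)=\lim_{\epsilon\to0}\frac{\nu(P\phi-\phi)}{\epsilon^2}.
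\]

For the lower bound, note that the instance in the proof of (i) does not depend on $\epsilon$ once $\epsilon$ is small. On it, $\cL$ acts on functions of $z$ as $d^2/dz^2$. So for $\chi=\cos z$ we may take $\phi=\cos z$. Lemma \ref{lem:key} then gives $|\mathsf b(\chi)|\ge\frac2{15}aK\ge c\,nL\sqrt\kappa$.

For the upper bound, let $\mathcal X$ be the derivative along the Hamiltonian flow of $\mathcal H$. It is antisymmetric with respect to the law of $(x,\xi)$. By \eqref{energy}, up to $O(h^4)$,
\[
W=-\frac{h^3}{12}\nabla^3f(\xi,\xi,\xi)+\frac{h^3}4\Hess f(\grad f,\xi)=-h^3\mathcal XB,
\]
where $B=\frac1{12}\Hess f(\xi,\xi)-\frac1{24}|\grad f|^2$. Also $\phi(y)-\phi(x)=h\mathcal X\phi+O(h^2)$. Both remainders have at most polynomial growth in $\xi$. So \eqref{barker} gives $\mathsf b(\chi)=2\E[B\,\mathcal X^2\phi]$, where $\mathcal X^2\phi=\Hess\phi(\xi,\xi)-\langle\grad f,\grad\phi\rangle$. Averaging over $\xi$,
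\[
\mathsf b(\chi)=\frac13\nu\big(\langle\Hess f,\Hess\phi\rangle_{\rm HS}\big)+\nu\Big(\Big(\frac16\Delta_Mf-\frac1{12}|\grad f|^2\Big)\cL\phi\Big).
\]
Here $\nu((\cL\phi)^2)=\Var_\nu(\chi)\le1$. By \eqref{bochner},
\[
\nu(\|\Hess\phi\|_{\rm HS}^2)\le1+\frac{n\kappa+L}\alpha\le\frac{3n\kappa}\alpha .
\]
Moreover $\|\Hess f\|_{\rm HS}\le\sqrt nL$ and $|\Delta_Mf|\le nL$. Integration by parts gives $\nu(|\grad f|^2)=\nu(\Delta_Mf)\le nL$, and then
\[
\nu(|\grad f|^4)=\nu\big(\mathrm{div}(|\grad f|^2\grad f)\big)\le(n+2)nL^2\le4n^2L^2 .
\]
By Cauchy--Schwarz and $\alpha\le\kappa$,
\[
|\mathsf b(\chi)|\le\frac{nL}{\sqrt3}\sqrt{\frac\kappa\alpha}+\frac{nL}3\le nL\sqrt{\frac\kappa\alpha}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:temp}}
Let $s=\tau/(2\pi)$, which is admissible for every $d$. Put $M_n=M_{s,0}$ and $K_n=2ds^2$. The claims about curvature, $L$ and $\alpha$ follow from Lemma \ref{lem:geo} and reweighting by $e^{-F}$. Below, constants may depend on $F$ and $\theta$. Put $\omega=\sqrt{2K_n}$, so that $\omega h=2\theta$ and $h=O(n^{-1/2})$.

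Run \eqref{ode} from a standard Gaussian velocity. The velocity is then a stationary process. Put $D=\int_0^hw_t\,dt$ and $\Gamma(t)=\E[w_0w_t]$. We have $\Gamma(0)=1$ and $\Gamma'(0)=0$. By \eqref{third} with $a=0$,
\[
\Gamma''+\omega^2\Gamma=-\omega^2\,\E\Big[w_0w_t\Big(\frac{S_t}{2d}-1\Big)\Big].
\]
By Cauchy--Schwarz and stationarity, the right side is at most $\omega^2/\sqrt d$ in absolute value. Variation of constants gives $|\Gamma(t)-\cos\omega t|\le\omega t/\sqrt d$. Hence
\begin{align*}
\E[w_0D]&=\int_0^h\Gamma(t)\,dt=h\Big(\frac{\sin\theta\cos\theta}\theta+O(n^{-1/2})\Big),\\
\E D^2&=2\int_0^h(h-t)\Gamma(t)\,dt=h^2\Big(\frac{\sin^2\theta}{\theta^2}+O(n^{-1/2})\Big).
\end{align*}
Also $\E D=0$ and $\|D\|_{L^4}\le Ch$.

In a GLA step from height $z$, the mean of $w_0$ is shifted by $m=-\frac h2F'(z)$. This amounts to weighting the Gaussian law by $e^{mw_0-m^2/2}$, which equals $1+mw_0+O(h^2)$ in $L^2$. So for a smooth function $\phi$ of the height,
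\begin{align*}
P\phi(z)-\phi(z)&=\E\big[(\phi(z+D)-\phi(z))\,e^{mw_0-m^2/2}\big]\\
&=\tfrac12\phi''(z)\,\E D^2+m\,\phi'(z)\,\E[w_0D]+O(h^3)\|\phi\|_{C^3}\\
&=\epsilon\,\frac{\sin^2\theta}{\theta^2}\big(\phi''-\beta F'\phi'\big)(z)+O(\epsilon n^{-1/2})\|\phi\|_{C^3}.
\end{align*}
Let $\chi$ be a smooth $1$-Lipschitz function on the circle. The equation $\phi''-\beta F'\phi'=\chi-\nu^{(\beta)}(\chi)$ can be written as
\[
(e^{-\beta F}\phi')'=e^{-\beta F}\big(\chi-\nu^{(\beta)}(\chi)\big).
\]
The right side has integral zero, so two integrations give a periodic solution with $\|\phi\|_{C^3}=O(1)$. Since $\nu_\epsilon(P\phi-\phi)=0$, we get $|\nu_\epsilon(\chi)-\nu^{(\beta)}(\chi)|=O(n^{-1/2})$. By Kantorovich duality, the two laws of the height are within $O(n^{-1/2})$ in $W_1$.

It remains to pass from the circle to $M_n$. On the cover $T\times\R$, translations of the fibre are isometries that preserve $f$. So GLA preserves the set of laws that are uniform on each fibre, and its limit $\nu_\epsilon$ belongs to this set. So does $\nu^{(\beta)}$. The flow of $\partial_z$ has unit speed and carries the uniform law on one fibre to the uniform law on another. Any coupling of the heights therefore lifts to a coupling on $M_n$ with no greater cost. \qed

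\end{document}
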